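\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,pgfplots}
\pgfplotsset{compat=newest}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}
\newcommand{\FA}{{\sf FA}}
\newcommand{\MD}{{\sf MD}}
\newcommand{\D}{{\sf D}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Yt}{\tilde{Y}}
\newcommand{\yt}{\tilde{y}}
\newcommand{\Sh}{\hat{S}}
\DeclareMathOperator{\E}{\sf E}
\let\P\relax
\DeclareMathOperator{\P}{\sf P}
\allowdisplaybreaks

\begin{document}

\title{Integrated Communication and Binary State Detection Against a Spoofer That Listens}
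\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal that carries data reliably through noise is redundant, and a redundant signal can be predicted. We determine what this costs an integrated sensing and communication (ISAC) system whose sensing link is attacked by a spoofer that hears the transmission one symbol late. Alphabets are finite, codes are non-adaptive, errors are averaged over messages, and the data link is not attacked. For a fixed binary state, noiseless listening, and a sensing channel with positive transition probabilities, we give a single-letter characterization of the tradeoff among the data rate and the false alarm and missed detection exponents. It holds for every positive cost budget of the spoofer and every rate of a secret seed shared by the transmitter and the detector. The composition of the code no longer determines the sensing performance. The randomness of the data protects the detector, while the redundancy of the code exposes it, so the exponents can first rise and then fall with the rate. For noisy listening, no seed, and a spoofer without a budget that acts only when the target is absent, we find the best exponents per message bit. For i.i.d.\ states and a spoofer without a budget, we characterize the entire tradeoff among the rate and the two error probabilities, for every listening channel and seed rate.
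\end{abstract}

\section{Introduction}
\subsection{Motivation}
In integrated sensing and communication (ISAC), one waveform both delivers a message and probes the environment. The central theoretical question is what the first task costs the second. For detecting a binary state, Seo and Lim~\cite{SeoLim} answered it with false alarms and missed detections counted separately, both for a fixed state and for independent and identically distributed (i.i.d.) states. In their results, as in \cite{JW,WJ,AWS}, a code affects sensing only through its composition. Neither the data nor the redundancy that protects them plays any further part.

The two errors are separated for the sake of safety, and a safety guarantee should survive deliberate interference. A repeater aimed at the detector can imitate the echo of an absent target or disturb the echo of a real one. To do this well it needs the symbol that is being sent. A minimal assumption about its hardware is that it learns each symbol too late to use it in the same time slot.

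This assumption protects a noise waveform, but it may do little for a coded one. A listener who has heard enough of a codeword knows the rest. The receiver needs redundancy, whereas the detector needs symbols that cannot be anticipated. Codes of equal composition can resolve this conflict very differently, so the known regions do not describe it.

\begin{table}[t]
\centering
\caption{Comparison with the closest works}
\label{tab:related}
\begin{tabular}{c|c|c|c}
 & Data & Adversary & Sensing metric\\ \hline\hline
\cite{SeoLim,WJ,AWS} & Yes & None & Two exponents (and two probabilities in \cite{SeoLim})\\ \hline
\cite{CAVC} & Yes & Does not listen & Vanishing error\\ \hline
\cite{Modak} & No & May listen & Stein exponent\\ \hline\hline
Thm.~\ref{thm:fixed} & Yes & Listens without noise & Two exponents\\ \hline
Thm.~\ref{thm:noisy} & Yes & Any listening channel, acts only if $S=0$ & Two exponents per message bit\\ \hline
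Thm.~\ref{thm:iid} & Yes & Any listening channel & Two probabilities, i.i.d.\ states
\end{tabular}
\end{table}

\subsection{Main contribution}
We add a listening spoofer to both models of \cite{SeoLim}. We also let the transmitter and the detector share a secret seed of rate $\rho\in[0,\infty]$, which the receiver does not have.

Thm.~\ref{thm:fixed} gives the exact rate-exponent region for a fixed state and noiseless listening. It involves two auxiliary variables: $U$ describes what the spoofer can predict, and $V$ describes what the receiver decodes. The converse covers all codes, and the matching scheme is a block-Markov superposition code with a test based on types.

The theorem shows two effects that are absent without a spoofer. First, data are a sensing resource: in a binary example with no seed, both exponents are proportional to the rate. Second, redundancy has a price that no seed can remove: over an erasure data link with unlimited seed, both exponents decrease linearly with the rate, although the optimal composition never changes.

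With noisy listening, rare spoofing successes may also come from unusually good reception. Thm.~\ref{thm:noisy} accounts for this and determines the best exponents per message bit, for unseeded codes and attacks without a budget that imitate an absent target. We do not determine the exponents under noisy listening at every rate. For i.i.d.\ states and no budget, Thm.~\ref{thm:iid} gives the complete region for every listening channel. Removing the spoofer from Thms.~\ref{thm:fixed} and~\ref{thm:iid} returns the two regions of \cite{SeoLim}.

\subsection{Related works}
Rate-exponent regions for a fixed state were developed in \cite{JW,Chang} for a single exponent and in \cite{SeoLim,WJ,AWS} for two. For i.i.d.\ states, the basic result is the capacity-distortion function of \cite{AKWC}. In the Gaussian estimation problem of \cite{Xiong}, the randomness of the data harms sensing; here it helps. Information-theoretic work on secure ISAC has concentrated on passive eavesdroppers, e.g., \cite{GuoBloch}. Jamming and spoofing have mostly been studied through beamforming and particular detectors; see \cite{Shui} and the survey \cite{Welling}.

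The closest work on detection is by Modak \emph{et al.}~\cite{Modak}, who build on \cite{BHLP}. They find the Stein exponent, as the other error vanishes, for testing between two arbitrarily varying channels. Their transmitter is deterministic or shares unlimited randomness with the detector, and it sends no data. Chaudhuri \emph{et al.}~\cite{CAVC} combine communication with such a test, without exponents or listening. Adversaries with a one-symbol delay appear in channel coding in \cite{BBT,DJLS}. Tab.~\ref{tab:related} places our results among these.

Several ideas come from elsewhere. The bound on the entropy of an action given an opponent's prediction is from repeated games with limited randomness \cite{NO,GV}. Actions that also carry the description of another block are used in \cite{GHN,CuffZhao}. For constant $U$, constraint \eqref{eq:c2} below is the stealth condition of \cite{HouKramer}. Giving one layer away to an adversary that sees the past is a feature of \cite{SchielerCuff}. Our codebook lemma follows the method of \cite{CN}, and our tests follow Hoeffding~\cite{Hoeffding}.

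\subsection{Organization and notation}
Sec.~\ref{sec:problem} defines the model. Secs.~\ref{sec:fixed} and~\ref{sec:iid} treat a fixed state and i.i.d.\ states, and Sec.~\ref{sec:conclusion} lists what remains open.

Logarithms are binary, and $|t|^+=\max\{t,0\}$. The binary entropy and divergence are $H_2$ and $D_2$. A subscript, as in $I_Q$, names the underlying distribution. We use the standard estimates of the method of types \cite[Chap.~2]{CK}, and write $\mathrm{poly}$ for a factor polynomial in the block length. Rounding of index sets to powers of two is ignored.

\section{Problem Statement}\label{sec:problem}
The network has a transmitter, a receiver, a detector, and a spoofer, and all alphabets are finite. At time $i$ the transmitter sends $X_i\in\Xc$ and the spoofer sends $J_i\in\Jc$. If the state is $s\in\{0,1\}$, the receiver, the detector, and the spoofer observe, respectively,
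\begin{align*}
\Yt_i\sim\tilde p_s(\cdot|X_i),\qquad Y_i\sim p_s(\cdot|X_i,J_i),\qquad Z_i\sim\omega(\cdot|X_i).
\end{align*}
These channels are memoryless and have independent noise. Listening is \emph{noiseless} if $Z_i=X_i$.

The message $M\in[1:N_M]$ and the seed $K\in[1:N_K]$ are independent and uniform. A code of length $n$ has three parts:
\begin{itemize}
\item an encoder $x^n(m,k)$,
\item a decoder $\hat m(\yt^n)$, which does not know the seed, and
\item a possibly randomized detector, which sees $(y^n,m,k)$.
\end{itemize}
The codes of \cite{SeoLim} are those with $N_K=1$.

The spoofer knows the code and the state, but not $(M,K)$. It chooses $J_i$ from $Z^{i-1}$ and private randomness. Its strategy therefore induces a causal kernel
\begin{align*}
\sigma(j^n\|z^n)=\prod_{i=1}^n\sigma_i(j_i|j^{i-1},z^{i-1}).
\end{align*}
All error probabilities are averaged over $(M,K)$, since a maximum over messages would amount to telling the spoofer the message.

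An \emph{$(R,\rho,\epsilon)$ code} satisfies
\begin{align*}
\Big|\tfrac1n\log N_M-R\Big|\le\epsilon,\qquad \tfrac1n\log N_K\le\rho+\epsilon,\qquad \P(\hat M\ne M)\le\epsilon .
\end{align*}
The rate is constrained from both sides because a lower rate can make sensing harder.

\subsection{Statement for a Fixed State}
Here the state is constant, and the bound on decoding error must hold for both of its values. We assume $p_s(y|x,j)>0$ for all arguments. The spoofer must obey $\sum_i c(J_i)\le n\Lambda$ with probability one, where $\Lambda>0$, $c\ge0$, and some letter has cost zero. The case $c\equiv0$ is that of \emph{no budget}.

\begin{defi}
Let $P_\FA=\sup_\sigma\P(\Sh=1|S=0)$ and $P_\MD=\sup_\sigma\P(\Sh=0|S=1)$. The region $\Rc_\rho$ consists of all $(R,E_\FA,E_\MD)\in(0,\infty)^3$ such that, for every $\epsilon>0$ and all large $n$, some $(R,\rho,\epsilon)$ code has
\begin{align*}
P_\FA\le2^{-n(E_\FA-\epsilon)},\qquad P_\MD\le2^{-n(E_\MD-\epsilon)}.
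\end{align*}
\end{defi}

\subsection{Statement for i.i.d.~States}
Here $S_1,\dots,S_n$ are i.i.d.\ with a positive distribution $p_S$ and are independent of $(M,K)$. The receiver thus sees the channel $\sum_s p_S(s)\tilde p_s$. The spoofer knows $S^n$ and has no budget. The detector outputs estimates $\Sh_1,\dots,\Sh_n$.

\begin{defi}
A tuple $(R,\alpha,\beta)$ with $R>0$ is achievable with seed rate $\rho$ if, for every $\epsilon>0$ and all large $n$, some $(R,\rho,\epsilon)$ code satisfies, against every spoofer,
\begin{align*}
\frac1n\sum_{i=1}^n\P(\Sh_i=1|S_i=0)\le\alpha+\epsilon,\qquad
\frac1n\sum_{i=1}^n\P(\Sh_i=1|S_i=1)\ge\beta-\epsilon .
\end{align*}
\end{defi}

\section{Tradeoff for a Fixed State}\label{sec:fixed}
Let $P=P_{UVX}$ be a distribution on finite alphabets in which $U$ is a function of $V$. Generate $\Yt$ and $Z$ from $X$ through their channels, and put $C(P)=\min_s I(V;\Yt|S=s)$. Let $\Pc(R,\rho)$ be the set of such $P$ with
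\begin{align}
R&\le C(P),\label{eq:c1}\\
I(V;Z|U)&\le C(P),\label{eq:c2}\\
I(X;Z|U)&\le R+\rho.\label{eq:c3}
\end{align}
For distributions $Q$ on $\Uc\times\Xc\times\Jc\times\Yc$ and $T$ on $\Uc\times\Xc\times\Yc$, define
\begin{align*}
\Delta_s(Q)&=I_Q(X;J|U)+D(Q_{Y|UXJ}\|p_s|Q_{UXJ}),\\
d_s(T)&=\min\{\Delta_s(Q):Q_{UXY}=T,\ \E_Q c(J)\le\Lambda\},\\
G_\lambda(P)&=\min_{T:\,T_{UX}=P_{UX}}\ (1-\lambda)d_0(T)+\lambda d_1(T).
\end{align*}
The first term of $\Delta_s$ is the exponent of guessing the signal by luck. The second is the exponent of atypical noise.

\begin{theorem}\label{thm:fixed}
Suppose that listening is noiseless. A positive tuple $(R,E_\FA,E_\MD)$ belongs to $\Rc_\rho$ if and only if
\begin{align}
(1-\lambda)E_\FA+\lambda E_\MD\le G_\lambda(P)\label{eq:main}
\end{align}
for some $P\in\Pc(R,\rho)$ and $\lambda\in(0,1)$. It suffices to take $|\Uc|\le|\Xc|+6$ and $|\Vc|\le(|\Xc|+3)(|\Xc|+6)$. For $\rho=0$, the region is attained with $N_K=1$.
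\end{theorem}

With $Z=X$, constraint \eqref{eq:c3} reads $H(X|U)\le R+\rho$: the message and the seed are the only sources of surprise. Constraint \eqref{eq:c2} says that the decoded layer cannot surprise the spoofer faster than the receiver can absorb it.

\begin{remark}
Suppose there is no budget. For a kernel $q(j|u)$, let $p_{s,q}(y|u,x)=\sum_jq(j|u)p_s(y|x,j)$. We have $\Delta_s(Q)=\min_qD(Q_{JY|UX}\|q\,p_s|Q_{UX})$. Minimizing first over $Q_{J|UXY}$ and then over $T$ gives
\begin{align}
G_\lambda(P)=\min_{q_0,q_1}\ -\sum_{u,x}P(u,x)\log\sum_yp_{0,q_0}^{1-\lambda}(y|u,x)\,p_{1,q_1}^{\lambda}(y|u,x).\label{eq:chernoff}
\end{align}
If $|\Jc|=1$, this depends only on $P_X$, and $U=V=X$ is optimal. Then \eqref{eq:main} describes the region of \cite[Thm.~1]{SeoLim} by its tangent lines.
\end{remark}

\begin{remark}
Suppose the data link satisfies $C(P)\le\kappa I(V;X)$ for all $P$, with $\kappa<1$. For $Z=X$, constraints \eqref{eq:c1} and \eqref{eq:c2} give
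\begin{align*}
I(U;X)=I(V;X)-I(V;X|U)\ge(\kappa^{-1}-1)R .
\end{align*}
Reliable communication therefore forces a predictability proportional to the rate, however long the seed is.
\end{remark}

Next let $\omega$ be arbitrary, and suppose that the spoofer acts only when the target is absent, so that $p_1(y|x,j)=p_1(y|x)$. Consider distributions $Q$ on $\Xc\times\Jc\times\Zc\times\Yc$ with $Q(x,z)=0$ whenever $\omega(z|x)=0$. Put
\begin{align*}
D_0(Q)&=I_Q(X;J)+D(Q_{ZY|XJ}\|\omega\times p_0|Q_{XJ}),\\
D_1(Q)&=D(Q_{Y|X}\|p_1|Q_X),\qquad L(Q)=I_Q(X;J,Z).
\end{align*}
Let $\Ac$ be the set of $(a_0,a_1)\in(0,\infty)^2$ for which there are $P_X$ and $\lambda\in(0,1)$ such that
\begin{align}
(1-\lambda)D_0(Q)+\lambda D_1(Q)>\big((1-\lambda)a_0+\lambda a_1\big)L(Q)\quad\text{whenever }Q_X=P_X.\label{eq:perbit}
\end{align}

\begin{theorem}\label{thm:noisy}
Suppose that $p_1$ does not depend on $j$, there is no budget, and $\tilde p_0,\tilde p_1$ have positive capacity. For every listening channel:
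\begin{enumerate}
\item if $(a_0,a_1)\in\Ac$, then $(R,a_0R,a_1R)\in\Rc_0$ for all sufficiently small $R>0$;
\item if $(R,E_\FA,E_\MD)\in\Rc_0$, then $(E_\FA/R,E_\MD/R)$ lies in the closure of $\Ac$.
\end{enumerate}
\end{theorem}

Here $L(Q)$ is the speed at which listening and luck together use up the uncertainty of the message. Condition \eqref{eq:perbit} sets a minimum price for each bit used up.

\subsection{Preliminaries}
\textbf{Properties of $G_\lambda$:} Expanding the definition gives
\begin{align}
\Delta_s(Q)=H_Q(X|U)-H_Q(X,Y|U,J)-\E_Q\log p_s(Y|X,J).\label{eq:delta}
\end{align}
Thus $\Delta_s$ is continuous, and it is convex when $Q_{UX}$ is fixed. Two distributions with the same marginal $T$ can be glued along it. Hence $G_\lambda(P)$ is the value of a convex program over kernels $Q(j_0,j_1,y|u,x)$ with two linear cost constraints. Mixing with the zero-cost letter makes any feasible kernel strictly feasible. It follows that, on fixed alphabets, $G_\lambda(P)$ is continuous in $(P,\lambda,\Lambda)$ for $\Lambda>0$. It also follows that Lagrange duality holds. Since the Lagrangian separates over $u$,
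\begin{align}
G_\lambda(P)=\max_{\nu_0,\nu_1\ge0}\ \sum_uP(u)\,g_{\lambda,\nu}(P_{X|U=u})-(\nu_0+\nu_1)\Lambda\label{eq:dual}
\end{align}
for functions $g_{\lambda,\nu}$ that depend only on the channel and $c$. Finally, $G_0=G_1=0$, as is seen by taking $J$ to be the zero-cost letter and $Y$ to follow $p_0$ or $p_1$.

\begin{lemma}\label{lem:card}
Given $P$ and two real functions $f_0,f_1$ on $\Uc$, the probabilities of the letters of $\Vc$ can be changed so that the supports obey the bounds of Thm.~\ref{thm:fixed}. This can be done while preserving $C(P)$, $I(V;Z|U)$, $I(X;Z|U)$, $\E f_0(U)$, $\E f_1(U)$, and $P_{X|U=u}$ for every remaining $u$.
\end{lemma}
The proof is in App.~\ref{app:lemmas}.

\textbf{Causal counting:} Let $\sigma(j^\ell\|o^\ell)$ be a causal kernel, fix $u^\ell$, and let $Q$ be a joint type. Then
\begin{align}
\sum_{(j^\ell,o^\ell):\ (u^\ell,j^\ell,o^\ell)\text{ has type }Q}\sigma(j^\ell\|o^\ell)\le2^{\ell H_Q(O|U,J)}.\label{eq:causal}
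\end{align}
Indeed, $\sigma(j^\ell\|o^\ell)\prod_iQ(o_i|u_i,j_i)$ is a probability distribution, and the product equals $2^{-\ell H_Q(O|U,J)}$ on every term of the sum.

\begin{lemma}\label{lem:change}
For $s=0,1$, let $\P_s$ and $\P_s^*$ be distributions of $(M,K,Y^n)$ and possibly further variables. Suppose that under $\P_s$ the triple $(M,K,Y^n)$ has the law produced by some spoofer in state $s$, and that it has the same law under $\P_0^*$ and $\P_1^*$. If $\log(\P_s^*/\P_s)\le t_s$ with $\P_s^*$-probability at least $3/4$ for both $s$, then $P_\FA\ge2^{-t_0-2}$ or $P_\MD\ge2^{-t_1-2}$.
\end{lemma}
\begin{proof}
For some $s$ we have $\P_s^*(\Sh\ne s)\ge1/2$. The part of this event on which the ratio is at most $2^{t_s}$ has $\P_s^*$-probability at least $1/4$. Its $\P_s$-probability is therefore at least $2^{-t_s-2}$.
\end{proof}

\subsection{Achievability Proof}\label{subsec:ach}
We build the code for a general $\omega$, because Sec.~\ref{sec:iid} uses it again.

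\textbf{Rates:} Let $P\in\Pc(R,\rho)$. Append to $U$ and $V$ an independent flag that is raised with a small probability $\vartheta$, and let $U$ reveal $V$ when it is raised. This leaves $C(P)>0$ unchanged, multiplies $I(V;Z|U)$ by $1-\vartheta$, and does not increase $I(X;Z|U)$. Then lower $R$ slightly and approximate $P$ by a rational distribution. After arbitrarily small changes of $R$, $\rho$, and $P_{UX}$, we may thus assume that $P$ is rational and that \eqref{eq:c1} and \eqref{eq:c2} are strict. For a small $\gamma>0$, set $\eta=\gamma/5$ and
\begin{align*}
R_1=\max\{R,I(V;Z|U)\}+\gamma,\qquad R_2=|I(X;Z|U)+\gamma-R_1|^+ .
\end{align*}
Since $I(V;Z|U)\le I(X;Z|U)$, we obtain
\begin{align}
I(V;Z|U)+\gamma\le R_1\le C(P)-\gamma,\qquad I(X;Z|U)+\gamma\le R_1+R_2\le R+\rho+\gamma.\label{eq:rates}
\end{align}

\textbf{Codebook:} Let $\ell$ be a multiple of the denominator of $P$. For $\bar w,w\in[1:2^{\ell R_1}]$ and $w'\in[1:2^{\ell R_2}]$, draw the following, independently given the preceding layer:
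\begin{itemize}
\item $u^\ell(\bar w)$ uniformly from the type class of $P_U$,
\item $v^\ell(\bar w,w)$ uniformly from the conditional type class of $P_{V|U}$ given $u^\ell(\bar w)$,
\item $x^\ell(\bar w,w,w')$ uniformly from the conditional type class of $P_{X|V}$ given $v^\ell(\bar w,w)$.
\end{itemize}

\begin{lemma}\label{lem:count}
Fix a finite set $\Oc$. With probability tending to one as $\ell\to\infty$, the following holds for every $\bar w$, every $o^\ell\in\Oc^\ell$, and every joint type $Q$. The fraction of pairs $(w,w')$ for which $(v^\ell(\bar w,w),x^\ell(\bar w,w,w'),o^\ell)$ has type $Q$ is at most $2^{-\ell(F(Q)-\eta)}$, where
\begin{align*}
F(Q)=\min\{I_Q(V,X;O|U),\ R_1+I_Q(X;O|V),\ R_1+R_2\}.
\end{align*}
\end{lemma}
The proof is in App.~\ref{app:lemmas}.

\textbf{Encoding:} Fix a large $B$ and use $B+1$ blocks of length $\ell$. A bounded number of padding symbols covers all large $n$. For $b\le B$, the index $w_b$ consists of $\ell R$ fresh message bits and $\ell(R_1-R)$ fresh seed bits, and $w_b'$ consists of fresh seed bits. Put $w_0=w_{B+1}=w'_{B+1}=1$. Block $b$ carries $x^\ell(w_{b-1},w_b,w_b')$. The seed rate is at most $\rho+\gamma$.

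If $\rho=0$, we may replace $V$ by $(U,X)$ at the outset, since $I(X;Z|U)\le R\le\min_sI(X;\Yt|S=s)$. Then $R_2=0$ and $R_1$ is arbitrarily close to $R$. Filling $w_b$ entirely with message bits removes the seed.

\textbf{Decoding:} The receiver works backward from block $B+1$. Knowing $w_b$, it takes as $w_{b-1}$ the unique $\bar w$ for which $v^\ell(\bar w,w_b)$ has empirical mutual information at least $R_1+\gamma/2$ with the received block. In either state, the true index passes with probability tending to one, by \eqref{eq:rates} and the law of large numbers. Every other candidate is uniform on the type class of $P_V$ and independent of that block. It passes with probability at most $\mathrm{poly}\cdot2^{-\ell(R_1+\gamma/2)}$. The expected error therefore vanishes. We fix a codebook that has vanishing error in both states and the property of Lem.~\ref{lem:count}.

\textbf{Detection:} Now let $Z=X$. Condition on everything before block $b\le B$. This fixes $u^\ell=u^\ell(w_{b-1})$ and leaves $(w_b,w_b')$ uniform. Apply Lem.~\ref{lem:count} with $\Oc=\Xc$ and the type in which $O=X$. By \eqref{eq:rates}, $F(Q)=H(X|U)$, so no sequence is sent with probability above $2^{-\ell(H(X|U)-\eta)}$.

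Next use \eqref{eq:causal} with $O=(X,Y)$, which even allows the spoofer to see the past echoes. The conditional probability that $(u^\ell,X^\ell,J^\ell,Y^\ell)$ has type $Q_b$ is at most
\begin{align*}
2^{-\ell(H(X|U)-\eta)}\cdot2^{\ell H_{Q_b}(X,Y|U,J)}\cdot2^{\ell\E_{Q_b}\log p_s(Y|X,J)}=2^{-\ell(\Delta_s(Q_b)-\eta)},
\end{align*}
where the equality is \eqref{eq:delta}.

Multiply these bounds over $b\le B$. Every $Q_b$ has marginal $P_{UX}$, so convexity gives $\sum_b\Delta_s(Q_b)\ge B\Delta_s(\bar Q)$ for their average $\bar Q$. The cost of $\bar Q$ is at most $\Lambda'=(1+2/B)\Lambda$. Write $d_s'$ and $G_\lambda'$ for the quantities with budget $\Lambda'$. Let $\hat T$ be the joint type of the $u$, $x$, and $y$ sequences over the first $B$ blocks, which the detector knows. We have shown that, for every spoofer and every $T$,
\begin{align}
\P(\hat T=T|S=s)\le\mathrm{poly}\cdot2^{-B\ell(d_s'(T)-\eta)}.\label{eq:typebound}
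\end{align}

The detector declares $\Sh=1$ if and only if $d_0'(\hat T)\ge E_\FA$. Fix $\delta>0$. By \eqref{eq:main} and continuity, $G_\lambda'(P)\ge(1-\lambda)E_\FA+\lambda E_\MD-\lambda\delta$ when $B$ is large and the changes made to $P$ are small. Hence $d_0'(T)<E_\FA$ implies $d_1'(T)\ge E_\MD-\delta$. Summing \eqref{eq:typebound} over types gives
\begin{align*}
P_\FA\le\mathrm{poly}\cdot2^{-B\ell(E_\FA-\eta)},\qquad P_\MD\le\mathrm{poly}\cdot2^{-B\ell(E_\MD-\delta-\eta)}.
\end{align*}
Taking $B$ large and $\gamma,\delta$ small proves achievability.

\subsection{Converse Proof}
Let $(R,E_\FA,E_\MD)\in\Rc_\rho$ and fix a small $\delta\in(0,\Lambda)$. Take a code that meets the definition with $\epsilon=\delta$ and a large $n$. Constants in $O(\cdot)$ depend only on $R$.

\textbf{The spoofer's predictions:} There is a finite set $\Uc$ of distributions on $\Xc$, independent of $n$, such that every distribution $\pi$ satisfies $\pi\le2^\delta u$ pointwise for some $u\in\Uc$. To obtain it, round up to a fine grid and normalize. Let $U_i$ be such an element for $\pi=\P(X_i=\cdot\,|X^{i-1})$. It is a function of $X^{i-1}$, so the spoofer can compute it.

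Let $N=\mathrm{poly}$ be the number of joint types of $(U^n,X^n)$. Types of probability below $1/(2N)$ have total probability below $1/2$. By Markov's inequality, so do the types given which the decoding errors in the two states sum to more than $4\delta$. Choose a type $P_{UX}$ in neither class, and let $\mathcal E$ be the event that it occurs. Every codeword in $\mathcal E$ satisfies
\begin{align}
\P(X^n=x^n|\mathcal E)\le2N\,2^{n\delta}\prod_iu_i(x_i)\le2N\,2^{-n(H_P(X|U)-\delta)}.\label{eq:minent}
\end{align}
Likewise, $\P(M=m|\mathcal E)\le2N/N_M$ for every $m$.

\textbf{Information constraints:} In this paragraph everything is conditioned on $\mathcal E$. This event is determined by $(M,K)$, so the channels are unaffected. Let $\tau$ be uniform on $[1:n]$ and independent, and set
\begin{align*}
U=U_\tau,\qquad V=(\tau,M,X^{\tau-1}),\qquad X=X_\tau .
\end{align*}
Then $U$ is a function of $V$, and the resulting law $P$ has marginal $P_{UX}$. In either state, the Markov chain $\Yt^{i-1}-(M,X^{i-1})-\Yt_i$ gives
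\begin{align*}
I(M;\Yt^n)\le\sum_iI(M,X^{i-1};\Yt_i)\le nI(V;\Yt_\tau).
\end{align*}
Together with Fano's inequality, this yields
\begin{align}
nR-O(n\delta)\le H(M)\le nC(P)+O(n\delta).\label{eq:fano}
\end{align}
By \eqref{eq:minent}, $H(X^n)\ge nH(X|U)-O(n\delta)$, and the chain rule gives $H(X^n|M)=nH(X|V)$. Therefore
\begin{align*}
nI(V;X|U)&\le I(M;X^n)+O(n\delta)\le H(M)+O(n\delta),\\
nH(X|U)&\le\log(N_MN_K)+O(n\delta).
\end{align*}
With \eqref{eq:fano}, this proves \eqref{eq:c1}--\eqref{eq:c3} up to $O(\delta)$.

\textbf{Attacks:} Take any $Q^0,Q^1$ with a common $(U,X,Y)$-marginal that extends $P_{UX}$, each of cost at most $\Lambda-\delta$. In state $s$, the spoofer draws $J_i\sim Q^s(\cdot|U_i)$. It substitutes the zero-cost letter if the draw would exceed the budget. Let $\P_s$ be the resulting law. Under $\P_s^*$, draw $(M,K)$ conditioned on $\mathcal E$, and then draw $(J_i,Y_i)\sim Q^s(\cdot,\cdot|U_i,X_i)$ independently. The law of $(M,K,Y^n)$ is the same under $\P_0^*$ and $\P_1^*$. Whenever $J^n$ is within budget,
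\begin{align*}
\log\frac{\P_s^*}{\P_s}\le\log(2N)+\sum_{i=1}^n\log\frac{Q^s(J_i,Y_i|U_i,X_i)}{Q^s(J_i|U_i)\,p_s(Y_i|X_i,J_i)}.
\end{align*}
Given $(M,K)$, the terms of the sum are independent under $\P_s^*$, and their means add up to $n\Delta_s(Q^s)$. Their second moments add up to at most $n$ times a channel constant, because $p_s>0$ and $t\log^2t$ is bounded on $[0,1]$. Apply Chebyshev's inequality to this sum and to the cost. Lem.~\ref{lem:change} then applies with $t_s=n(\Delta_s(Q^s)+\delta)$, for $n$ large uniformly in $Q^0,Q^1$. Hence
\begin{align*}
\Delta_0(Q^0)\ge E_\FA-3\delta\qquad\text{or}\qquad\Delta_1(Q^1)\ge E_\MD-3\delta .
\end{align*}

The pairs that dominate some $(\Delta_0(Q^0),\Delta_1(Q^1))$ form a convex set. It misses the open quadrant below $(E_\FA-3\delta,E_\MD-3\delta)$. A separating line gives $\lambda\in[0,1]$ for which \eqref{eq:main} holds up to $3\delta$, with budget $\Lambda-\delta$.

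\textbf{Passing to the limit:} Apply Lem.~\ref{lem:card} with $f_0(u)=g_{\lambda,\nu}(P_{X|U=u})$, where $\nu$ is optimal in \eqref{eq:dual} for this budget. The alphabets become bounded, and by \eqref{eq:dual} the value $G_\lambda$ does not decrease. Let $\delta\to0$ along a sequence on which $(P,\lambda)$ converges. By continuity, the limit satisfies \eqref{eq:c1}--\eqref{eq:main}. Since $G_0=G_1=0$ and the exponents are positive, $\lambda\in(0,1)$. This proves Thm.~\ref{thm:fixed}.

\subsection{Proof of Thm.~\ref{thm:noisy}}
\textit{Achievability:} Both sides of \eqref{eq:perbit} are continuous in $P_X$ and in the kernel $Q_{JZY|X}$, which ranges over a compact set. We may therefore take $P_X$ rational with full support. The left side has a minimum $g>0$. Put $\theta=(1-\lambda)a_0+\lambda a_1$, and let $R>0$ be smaller than both $g/\theta$ and $\min_sI(X;\Yt|S=s)$.

Let $n=B\ell$. Draw $2^{nR}$ independent codewords, each made of $B$ independent blocks uniform on the type class of $P_X$. Threshold decoding of the whole codeword has vanishing expected error, as in Sec.~\ref{subsec:ach}. Let $Q_b$ denote the joint type of $(X,J,Z,Y)$ in block $b$. The detector can compute $D_1(Q_b)$, and it declares $\Sh=1$ if and only if $\sum_bD_1(Q_b)\le Ba_1R$. The method of types gives $P_\MD\le\mathrm{poly}\cdot2^{-na_1R}$.

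For false alarms, consider types $Q_1,\dots,Q_r$ with $\sum_{b\le r}L(Q_b)\le BR$. Fix the first $r$ blocks of $(j^n,z^n)$. The expected number of codewords that match these types is at most $\mathrm{poly}\cdot2^{nR-\ell\sum_{b\le r}L(Q_b)}$. By \eqref{eq:binom} in App.~\ref{app:lemmas}, we can fix a code with vanishing decoding error in which the matching fraction never exceeds $2^{\ell\eta-\ell\sum_{b\le r}L(Q_b)}$, where $\eta>0$ is arbitrary. Apply \eqref{eq:causal} with $O=Z$ to the blocks in reverse order. In state $0$, these types then occur with probability at most
\begin{align}
2^{\ell\eta}\prod_{b\le r}2^{\ell\left[H_{Q_b}(Z|J)-L(Q_b)+H_{Q_b}(Y|X,J,Z)+\E_{Q_b}\log(\omega\,p_0)\right]}
=2^{\ell\eta-\ell\sum_{b\le r}D_0(Q_b)}.\label{eq:prefix}
\end{align}

Now let $Q_1,\dots,Q_B$ lead to $\Sh=1$, and let $r$ be the largest index with $\sum_{b\le r}L(Q_b)\le BR$. We claim that
\begin{align*}
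\sum_{b\le r}\big[(1-\lambda)D_0(Q_b)+\lambda D_1(Q_b)\big]\ge\theta(BR-\log|\Xc|).
\end{align*}
If $r=B$, this follows from $g\ge\theta R$. Otherwise $\sum_{b\le r}L(Q_b)>BR-\log|\Xc|$, and it follows from \eqref{eq:perbit}. Subtracting the inequality that defines the test leaves
\begin{align*}
\sum_{b\le r}D_0(Q_b)\ge Ba_0R-\frac{\theta\log|\Xc|}{1-\lambda}.
\end{align*}
Sum \eqref{eq:prefix} over types. The false alarm exponent approaches at least $a_0R$ as $B\to\infty$.

\textit{Converse:} Let $(a_0,a_1)$ be a positive pair outside $\Ac$. It suffices to show that every tuple in $\Rc_0$ has $E_\FA\le a_0R$ or $E_\MD\le a_1R$.

For every distribution $\pi$ on $\Xc$ and every $\lambda\in(0,1)$,
\begin{align*}
\min_{Q:\,Q_X=\pi}\ (1-\lambda)\big(D_0(Q)-a_0L(Q)\big)+\lambda\big(D_1(Q)-a_1L(Q)\big)\le0 .
\end{align*}
By continuity this extends to $\lambda\in[0,1]$. The minimax theorem and Carath\'eodory's theorem give a random choice of $Q$, with at most three values and with $Q_X=\pi$, such that $\E[D_s(Q)-a_sL(Q)]\le0$ for both $s$. Fix one such choice for every $\pi$.

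Fix a code and $\delta\in(0,1)$. Define a law $\P^*$, with $(M,K)$ uniform, and a history $\mathcal H_i$ recursively as follows.
\begin{enumerate}
\item Let $\pi_i$ be the $\P^*$-law of $X_i$ given $\mathcal H_{i-1}$, and draw $Q_i$ by the rule fixed for $\pi_i$.
\item Draw $(J_i,Z_i,Y_i)\sim Q_i(\cdot|X_i)$.
\item Draw an independent $\Gamma_i\sim\mathrm{Bern}(\delta)$. Let $O_i=X_i$ if $\Gamma_i=1$, and let $O_i$ be an erasure otherwise.
\item Set $\mathcal H_i=(\mathcal H_{i-1},Q_i,J_i,Z_i,O_i)$.
\end{enumerate}
With all arguments taken at time $i$, let
\begin{align*}
\xi_{0,i}=\log\frac{Q_i(J,Z,Y|X)}{Q_i(J)\,\omega(Z|X)\,p_0(Y|X,J)},\qquad
\xi_{1,i}=\log\frac{Q_i(Y|X)}{p_1(Y|X)},\qquad
\iota_i=\log\frac{Q_i(J,Z|X)}{Q_i(J,Z)}.
\end{align*}
By Bayes' rule, step $i$ multiplies the posterior probability of the true $(M,K)$ by $2^{\iota_i}$. If $\Gamma_i=1$, there is a further factor $1/Q_i(X_i|J_i,Z_i)\ge1$. Therefore, almost surely,
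\begin{align}
\sum_i\iota_i\le\log(N_MN_K).\label{eq:budget}
\end{align}

Fix $s$ and put $\zeta_i=\xi_{s,i}-a_s\iota_i$. By construction $\E^*[\zeta_i|\mathcal H_{i-1}]\le0$, and $\E^*[\zeta_i^2]$ is bounded by a constant as before. However, $\zeta_i$ is not a function of $\mathcal H_i$. The occasional disclosure of $X_i$ repairs this. Let $f_i(x)=\E^*[\zeta_i|\mathcal H_{i-1},X_i=x]$ and write
\begin{align*}
\zeta_i-\E^*[\zeta_i|\mathcal H_{i-1}]
=\Big(\zeta_i-\frac{\Gamma_i}{\delta}f_i(X_i)\Big)+\Big(\frac{\Gamma_i}{\delta}f_i(X_i)-\E^*[\zeta_i|\mathcal H_{i-1}]\Big).
\end{align*}
The first bracket is a martingale difference for the filtration generated by $(M,K,\mathcal H_i,Y^i)$. The second is one for the filtration generated by $\mathcal H_i$. Both have second moments at most a constant times $1/\delta$. By Chebyshev's inequality and \eqref{eq:budget}, with $\P^*$-probability tending to one,
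\begin{align*}
\sum_i\xi_{s,i}\le a_s\log(N_MN_K)+n\delta\quad(s=0,1),\qquad\sum_i\Gamma_i\le2n\delta .
\end{align*}

It remains to compare $\P^*$ with actual laws. In state $0$, the spoofer keeps its own history. It computes $\pi_i$ from that history, draws $Q_i$ and $\Gamma_i$, sends $J_i\sim Q_i(j)$, and records the $Z_i$ that it hears. When $\Gamma_i=1$, it fills $O_i$ with a uniform guess. Call the resulting law $\P_0$. Define $\P_1$ like $\P^*$, except that $Y_i\sim p_1(\cdot|X_i)$ and then $(J_i,Z_i)\sim Q_i(\cdot|X_i,Y_i)$. Under $\P_1$, the triple $(M,K,Y^n)$ has its true law in state $1$. Off the support of $\P^*$, undefined choices are made arbitrarily. Then
\begin{align*}
\log\frac{\P^*}{\P_0}=\sum_i(\xi_{0,i}+\Gamma_i\log|\Xc|),\qquad\log\frac{\P^*}{\P_1}=\sum_i\xi_{1,i}.
\end{align*}
Apply Lem.~\ref{lem:change} with $\P_0^*=\P_1^*=\P^*$ and $t_s=a_s\log(N_MN_K)+n\delta(1+2\log|\Xc|)$. Since $\log(N_MN_K)\le n(R+2\epsilon)$, letting $\epsilon,\delta\to0$ completes the proof.

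\subsection{Numerical Examples}\label{subsec:ex}
\textbf{Binary channel:} Let $\Xc=\Jc=\{0,1\}$, with no budget, and let
\begin{align}
Y_i=J_i\oplus N_i\ \text{ if }S=0,\qquad Y_i=X_i\oplus N_i\ \text{ if }S=1,\label{eq:binary}
\end{align}
where $N_i\sim\mathrm{Bern}(q)$ and $0<q<1/2$. A silent spoofer gives the multiplicative channel of \cite{JW,SeoLim}.

By \eqref{eq:chernoff}, $G_\lambda(P)=\sum_uP(u)g(P(1|u))$ for a function $g$ on $[0,1]$. App.~\ref{app:binary} shows that $g(t)\le H_2(t)g(1/2)$. Hence
\begin{align}
G_\lambda(P)\le H(X|U)\,g(1/2),\label{eq:binG}
\end{align}
with equality if each $u$ either reveals $X$ or leaves it uniform. Moreover,
\begin{align*}
g(1/2)=\min_r\ (1-\lambda)(1-H_2(r))+\lambda D_2(r\|q),
\end{align*}
so these values give the tangent lines of the convex curve $(1-H_2(r),D_2(r\|q))$, $r\in(q,1/2)$. It remains to maximize $H(X|U)$.

\textbf{Erasure links:} Let the data and listening links be state-independent erasure channels with capacities $C_D,C_Z\in(0,1]$. Constraints \eqref{eq:c1}--\eqref{eq:c3} become
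\begin{align*}
R\le C_DI(V;X),\qquad C_ZI(V;X|U)\le C_DI(V;X),\qquad C_ZH(X|U)\le R+\rho .
\end{align*}
Since $H(X|U)=H(X)-I(V;X)+I(V;X|U)$, they imply $R\le C_D$ and
\begin{align}
H(X|U)\le\mu:=\min\Big\{1,\ \frac{R+\rho}{C_Z},\ 1-\frac R{C_D}+\frac R{C_Z}\Big\}.\label{eq:mu}
\end{align}
Equality is attained with $X$ uniform and nested erasure variables: $U$ reveals $X$ with probability $1-\mu$, and $V$ does so with probability $\max\{R/C_D,1-\mu\}$.

For a binary symmetric data link with $\rho=0$ and $Z=X$, the same $U$ with $\mu=R$ and $V=(U,X)$ meets the bound \eqref{eq:c3}. We have proved the following.

\begin{corollary}\label{cor:binary}
For the channel \eqref{eq:binary} with noiseless listening, $\Rc_\rho$ consists of the positive tuples with $R$ at most the capacity of the data link and
\begin{align*}
E_\FA\le\mu\,(1-H_2(r)),\qquad E_\MD\le\mu\,D_2(r\|q)\qquad\text{for some }r\in(q,1/2),
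\end{align*}
in each of the following cases:
\begin{enumerate}
\item the data link is a binary symmetric channel, $\rho=0$, and $\mu=R$;
\item the data link is an erasure channel of capacity $C_D$, and $\mu=\min\{R+\rho,\ 1-R(1-C_D)/C_D\}$.
\end{enumerate}
\end{corollary}

\begin{figure}[t]
\centering
\begin{tikzpicture}
\begin{axis}[width=8cm,height=5.2cm,xmin=0,xmax=0.5,ymin=0,ymax=1,
xlabel={$R$ [bits]},ylabel={$\mu$},legend pos=outer north east]
\addplot[thick,dashed] coordinates {(0,1) (0.5,0.5)};
\addplot[thick] coordinates {(0,0.4) (0.3,0.7) (0.5,0.5)};
\addplot[thick,dotted] coordinates {(0,0) (0.5,0.5)};
\legend{$\rho\ge1$,$\rho=0.4$,$\rho=0$}
\end{axis}
\end{tikzpicture}
\caption{The factor $\mu$ that scales both exponents in Cor.~\ref{cor:binary}, for an erasure data link with $C_D=1/2$.}
\label{fig:mu}
\end{figure}

Fig.~\ref{fig:mu} shows the second case. The exponents rise while randomness is scarce, and they fall once redundancy becomes the limit. At capacity the seed is worthless. The input is uniform along all three curves.

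Time sharing between pure seed and a capacity-achieving code is not optimal in general. Take a binary symmetric data link with crossover probability $0.1$, and let $\rho=\infty$ and $R=0.38$. Such time sharing gives $\mu\approx0.664$. Instead, let $U$ reveal a uniform $X$ with probability $0.29$, and otherwise let $V$ observe $X$ with crossover probability $0.1$. Then $I(V;X|U)\approx0.377$ and $C(P)\approx0.381$, so $\mu=0.71$ is achievable.

\section{Tradeoff for i.i.d.~States}\label{sec:iid}
With a new state at every symbol, the error probabilities are governed by typical behavior. This lets us treat every listening channel at every rate. Define $\Pc(R,\rho)$ by \eqref{eq:c1}--\eqref{eq:c3}, now with $C(P)=I(V;\Yt)$ for the averaged data channel. For a randomized test $\phi:\Uc\times\Xc\times\Yc\to[0,1]$, put
\begin{align*}
\psi_s(u,j)=\sum_{x,y}P(x|u)\,p_s(y|x,j)\,\phi(u,x,y).
\end{align*}

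\begin{theorem}\label{thm:iid}
For every listening channel and every $\rho\in[0,\infty]$, a tuple $(R,\alpha,\beta)$ with $R>0$ is achievable if and only if there are $P\in\Pc(R,\rho)$ and $\phi$ such that
\begin{align}
\sum_uP(u)\max_j\psi_0(u,j)\le\alpha,\qquad\sum_uP(u)\min_j\psi_1(u,j)\ge\beta.\label{eq:roc}
\end{align}
The cardinality bounds of Thm.~\ref{thm:fixed} apply.
\end{theorem}

For fixed $P$, finding the best test is a linear program. The false alarm budget is now divided among the predictions $u$, where \cite{SeoLim} divides it among the inputs $x$. If $|\Jc|=1$, the choice $U=V=X$ gives the region of \cite[Thm.~2]{SeoLim}. If $R\le I(X;\Yt)$ and $I(X;Z)\le\min\{I(X;\Yt),R+\rho\}$, one may take $V=X$ and $U$ constant. The coded signal then offers the same guarantee as a secret i.i.d.\ signal with law $P_X$.

\subsection{Proof of Thm.~\ref{thm:iid}}
\textit{Achievability:} Use the code and decoder of Sec.~\ref{subsec:ach}. The sums in \eqref{eq:roc} are continuous in $P_{UX}$, so the preliminary changes to $P$ are harmless. The detector declares $\Sh_i=1$ with probability $\phi(u_i,X_i,Y_i)$.

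Treat $S^n$ as part of the spoofer's private randomness, and treat $A_i=(S_i,J_i)$ as its action. Condition on everything before block $b\le B$, and let $Q$ be the joint type of $(V,X,Z,A)$ in that block. We claim that, uniformly over spoofers,
\begin{align}
\P\big(I_Q(X;A|U)\ge\gamma\big)\to0 .\label{eq:unpred}
\end{align}

By the law of large numbers, we need only consider types for which $H_Q(Z|U)$, $H_Q(Z|X)$, $I_Q(X;Z|U)$, and $I_Q(X;Z|V)$ are within $\eta$ of their values under $P$ and $\omega$. Apply Lem.~\ref{lem:count} with $O=(Z,A)$. By \eqref{eq:rates} and the identity $I(V;Z|U)+I(X;Z|V)=I(X;Z|U)$,
\begin{align*}
F(Q)\ge I(X;Z|U)+\min\{I_Q(X;A|U,Z),\gamma\}-\eta .
\end{align*}
Sequences of type $Q$ satisfy $\omega(z^\ell|x^\ell)\le2^{-\ell H_Q(Z|X)}$. Summing over $(z^\ell,a^\ell)$ with \eqref{eq:causal}, we find that $Q$ has probability at most $2^{-\ell e(Q)}$, where
\begin{align*}
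e(Q)&=F(Q)-\eta+H_Q(Z|X)-H_Q(Z|U,A)\\
&\ge I_Q(Z;A|U)+\min\{I_Q(X;A|U,Z),\gamma\}-4\eta\\
&\ge\min\{I_Q(X;A|U),\gamma\}-4\eta .
\end{align*}
Since $4\eta<\gamma$, this proves \eqref{eq:unpred}.

When $I_Q(X;A|U)<\gamma$, Pinsker's inequality gives
\begin{align*}
\E_Q\Big[\mathbf 1\{S=0\}\sum_yp_0(y|X,J)\phi(U,X,y)\Big]\le\sum_uQ(U=u,S=0)\max_j\psi_0(u,j)+\sqrt\gamma .
\end{align*}
Now take unconditional expectations. The left side becomes $p_S(0)$ times the average false alarm probability in the block. The states are independent of the $u$ sequence, so $\E[Q(U=u,S=0)]=P(u)p_S(0)$. That average is therefore at most $\alpha+\sqrt\gamma/p_S(0)+o(1)$. The same argument bounds the average detection probability below by $\beta-\sqrt\gamma/p_S(1)-o(1)$. The last block and the padding change each overall average by at most $2/B$.

\textit{Converse:} Take a code that meets the definition with parameter $\epsilon$. Let $\tau$ be uniform on $[1:n]$ and independent, and set
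\begin{align*}
U=(\tau,Z^{\tau-1}),\qquad V=(U,M,\Yt_{\tau+1}^n),\qquad X=X_\tau .
\end{align*}
The channels are memoryless and the encoder has no feedback, so $V-X-(\Yt_\tau,Z_\tau)$ is a Markov chain. The Csisz\'ar sum identity \cite[Sec.~2.3]{EGK} states that
\begin{align*}
\Sigma:=\sum_iI(\Yt_{i+1}^n;Z_i|M,Z^{i-1})=\sum_iI(Z^{i-1};\Yt_i|M,\Yt_{i+1}^n).
\end{align*}
By the chain rule,
\begin{align*}
nI(V;\Yt_\tau)&\ge\sum_iI(M,Z^{i-1};\Yt_i|\Yt_{i+1}^n)=I(M;\Yt^n)+\Sigma,\\
nI(V;Z_\tau|U)&=I(M;Z^n)+\Sigma\le\log N_M+\Sigma,\\
nI(X;Z_\tau|U)&=I(X^n;Z^n)\le\log(N_MN_K).
\end{align*}
Fano's inequality gives $I(M;\Yt^n)\ge(1-\epsilon)\log N_M-1$. Hence \eqref{eq:c1}--\eqref{eq:c3} hold up to $O(\epsilon)$ for large $n$.

For kernels $q_0,q_1$, let the spoofer draw $J_i\sim q_{S_i}(\cdot|i,Z^{i-1})$. Given $(M,K,Z^n)$, the pairs $(S_i,Y_i)$ are then independent, and the law of the $i$th pair depends only on $(i,Z^{i-1},X_i)$. So $\Sh_\tau$ is independent of $S_\tau$ given $(U,X,Y_\tau)$. Against this spoofer the detector therefore performs exactly like the test $\phi(u,x,y)=\P(\Sh_\tau=1|U=u,X=x,Y_\tau=y)$. Thus, for all $q_0,q_1$ and $\lambda\in[0,1]$, some $\phi$ satisfies
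\begin{align*}
\lambda\Big(\sum_{u,j}P(u)q_0(j|u)\psi_0(u,j)-\alpha\Big)+(1-\lambda)\Big(\beta-\sum_{u,j}P(u)q_1(j|u)\psi_1(u,j)\Big)\le\epsilon .
\end{align*}
The left side is affine in $\phi$. It is also affine in $(\lambda,\lambda q_0,(1-\lambda)q_1)$, which ranges over a compact convex set. By the minimax theorem, a single $\phi$ works for all $(\lambda,q_0,q_1)$. Taking $\lambda=1$ and $\lambda=0$ gives \eqref{eq:roc} up to $\epsilon$.

Finally, apply Lem.~\ref{lem:card} with $f_0(u)=\max_j\psi_0(u,j)$ and $f_1(u)=\min_j\psi_1(u,j)$. Letting $\epsilon\to0$ along a sequence on which $(P,\phi)$ converges completes the proof.

\subsection{Numerical Examples}
Consider the channel \eqref{eq:binary} with i.i.d.\ states and the erasure links of Sec.~\ref{subsec:ex}. For $0<R\le C_D$, the largest achievable gap between detection and false alarm probabilities is
\begin{align*}
\max(\beta-\alpha)=\Big(\frac12-q\Big)\min\Big\{1,\ \frac{R+\rho}{C_Z},\ 1-\frac R{C_D}+\frac R{C_Z}\Big\}.
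\end{align*}
To see this, let $t=P(1|u)$. By sending the likelier symbol, the spoofer limits the gap given $u$ to $(1-2q)\min\{t,1-t\}$, which is at most $(1/2-q)H_2(t)$. Averaging and using \eqref{eq:mu} gives the upper bound. It is met by the erasure variables of Sec.~\ref{subsec:ex}, with $\phi=\mathbf 1\{y=x\}$ where $U$ is erased and $\phi=0$ elsewhere.

The third term falls below one exactly when $C_Z>C_D$. In this example, redundancy has a price only if the spoofer hears better than the receiver.

\section{Conclusion}\label{sec:conclusion}
Against a listening spoofer, the sensing value of a code depends on how predictable it is. Constraints \eqref{eq:c1}--\eqref{eq:c3} describe how unpredictable a reliable code can be. They yield the exact three-way tradeoff for a fixed state under noiseless listening, and for i.i.d.\ states under any listening channel when the spoofer has no budget.

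The region of Thm.~\ref{thm:fixed} remains achievable against spoofers that are slower or hear less, but it need not be optimal against them. We have not determined the exponents for longer delays, or those for noisy listening beyond Thm.~\ref{thm:noisy}. Continuous alphabets and transmitters that adapt to the echo are also outside the scope of our proofs.

\appendices
\section{Proofs of Lems.~\ref{lem:card} and~\ref{lem:count}}\label{app:lemmas}
\textit{Lem.~\ref{lem:card}:} For each $u$, reweight the letters $v$ that map to $u$. Preserve $P_{X|U=u}$, $H(Z|V,U=u)$, and $H(\Yt|V,U=u)$ for each of the at most two data channels. These are at most $|\Xc|+2$ averages, so $|\Xc|+3$ letters suffice by Carath\'eodory's theorem.

Then reweight the letters $u$. Preserve $P_X$, $H(Z|U)$, $H(Z|V)$, the at most two values of $H(\Yt|V)$, $\E f_0(U)$, and $\E f_1(U)$. These are at most $|\Xc|+5$ averages, so $|\Xc|+6$ letters suffice. The preserved averages determine all quantities in the lemma.

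\textit{Lem.~\ref{lem:count}:} A sum $N$ of independent indicators obeys the Chernoff bound
\begin{align}
\P(N\ge t)\le(e\E[N]/t)^t\le2^{-t}\qquad\text{for }t\ge6\E[N].\label{eq:binom}
\end{align}
Fix $\bar w$, $u^\ell(\bar w)$, $o^\ell$, and $Q$. Write $I_1=I_Q(V;O|U)$ and $I_2=I_Q(X;O|V)$. Each $v^\ell(\bar w,w)$ has type $Q_{VO}$ with $o^\ell$ with probability at most $\mathrm{poly}\cdot2^{-\ell I_1}$. By \eqref{eq:binom}, at most $2^{\ell(|R_1-I_1|^++\eta/2)}$ indices $w$ do so, except with probability $2^{-2^{\ell\eta/2}}$.

Condition on the $v$ layer. For each such $w$, each $x^\ell(\bar w,w,w')$ independently completes the type with probability at most $\mathrm{poly}\cdot2^{-\ell I_2}$. By \eqref{eq:binom} again, the number of matching pairs is at most
\begin{align*}
2^{\ell\left(\left||R_1-I_1|^++R_2-I_2\right|^++\eta\right)}=2^{\ell(R_1+R_2-F(Q)+\eta)},
\end{align*}
except with probability $2^{-2^{\ell\eta}}$. There are only exponentially many triples $(\bar w,o^\ell,Q)$, so a union bound finishes the proof.

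\section{Proof of \eqref{eq:binG}}\label{app:binary}
We use natural logarithms here and write $\bar t=1-t$. For the channel \eqref{eq:binary},
\begin{align*}
g(t)=\min_{a\in[q,\bar q]}\ t\varphi(a)+\bar t\varphi(\bar a),\qquad
\varphi(a)=-\ln\big(\bar q^{\lambda}a^{\bar\lambda}+q^{\lambda}\bar a^{\bar\lambda}\big).
\end{align*}
The function $\varphi$ is strictly convex with minimum $\varphi(\bar q)=0$. Hence $g(0)=g(1)=0$. For $t\in(0,1)$, the minimizer is interior and solves $t\varphi'(a)=\bar t\varphi'(\bar a)$. Put $\theta=\ln(a/\bar a)$ and $\theta_0=\ln(\bar q/q)$. The equation becomes $\ln(t/\bar t)=\Phi(\theta)+\Psi(\theta)$, where
\begin{align*}
\Phi(\theta)=\ln\frac{\cosh\frac{\lambda\theta_0+\bar\lambda\theta}2}{\cosh\frac{\lambda\theta_0-\bar\lambda\theta}2},\qquad
\Psi(\theta)=\ln\frac{\sinh\frac{\lambda(\theta_0+\theta)}2}{\sinh\frac{\lambda(\theta_0-\theta)}2}.
\end{align*}
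The envelope theorem gives $g'(t)=\varphi(a)-\varphi(\bar a)=-\Phi(\theta)$. Differentiating,
\begin{align*}
\Phi'(\theta)=\frac{\bar\lambda\sinh\lambda\theta_0}{\cosh\lambda\theta_0+\cosh\bar\lambda\theta},\qquad
\Psi'(\theta)=\frac{\lambda\sinh\lambda\theta_0}{\cosh\lambda\theta_0-\cosh\lambda\theta}.
\end{align*}
Both are positive, so $\theta$ increases from $-\theta_0$ to $0$ as $t$ goes from $0$ to $1/2$. On this range $\Phi'$ increases and $\Psi'$ decreases. Therefore $-t\bar t\,g''(t)=\Phi'/(\Phi'+\Psi')$ is increasing on $(0,1/2)$.

Let $f(t)=g(t)-g(1/2)H_2(t)$. Since $t\bar tH_2''(t)$ is constant, $t\bar tf''(t)$ is decreasing on $(0,1/2)$. So $f$ is convex on some $[0,t_0]$ and concave on $[t_0,1/2]$, where either interval may be a single point. By symmetry $f'(1/2)=0$, and $f(1/2)=0$, so $f\le0$ on the concave part. On the convex part, $f\le\max\{f(0),f(t_0)\}=0$. Thus $g(t)\le g(1/2)H_2(t)$ on $[0,1/2]$, and by symmetry on $[0,1]$. Averaging over $u$ gives \eqref{eq:binG}.

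\begin{thebibliography}{99}
\bibitem{SeoLim} D.~Seo and S.~H. Lim, ``Integrated communication and binary state detection under unequal error constraints,'' arXiv:2501.18911, 2025.
\bibitem{JW} H.~Joudeh and F.~M.~J. Willems, ``Joint communication and binary state detection,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~3, no.~1, pp.~113--124, 2022.
\bibitem{WJ} H.~Wu and H.~Joudeh, ``Joint communication and channel discrimination,'' \emph{Entropy}, vol.~26, no.~12, 2024.
\bibitem{AWS} M.~Ahmadipour, M.~Wigger, and S.~Shamai, ``Strong converse for bi-static ISAC with two detection-error exponents,'' in \emph{Proc. Int. Zurich Seminar}, 2024.
\bibitem{CAVC} S.~Chaudhuri, N.~Sangwan, M.~Bakshi, B.~K. Dey, and V.~M. Prabhakaran, ``Compound arbitrarily varying channels,'' arXiv:2105.03420, 2021.
\bibitem{Modak} E.~Modak, N.~Sangwan, M.~Bakshi, B.~K. Dey, and V.~M. Prabhakaran, ``Hypothesis testing for adversarial channels: Chernoff-Stein exponents,'' arXiv:2304.14166, 2023.
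\bibitem{Chang} M.-C. Chang, S.-Y. Wang, T.~Erdo\u{g}an, and M.~R. Bloch, ``Rate and detection-error exponent tradeoff for joint communication and sensing of fixed channel states,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~4, pp.~245--259, 2023.
\bibitem{AKWC} M.~Ahmadipour, M.~Kobayashi, M.~Wigger, and G.~Caire, ``An information-theoretic approach to joint sensing and communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~2, pp.~1124--1146, 2024.
\bibitem{Xiong} Y.~Xiong, F.~Liu, Y.~Cui, W.~Yuan, T.~X. Han, and G.~Caire, ``On the fundamental tradeoff of integrated sensing and communications under Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, no.~9, 2023.
\bibitem{GuoBloch} S.~Guo and M.~R. Bloch, ``Secure integrated sensing and communication against communication and sensing eavesdropping,'' arXiv:2601.23216, 2026.
\bibitem{Shui} T.~Shui, P.-H. Chou, W.~Saad, and M.~Chen, ``Analysis and detection of RIS-based spoofing in integrated sensing and communication (ISAC),'' arXiv:2508.18100, 2025.
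\bibitem{Welling} T.~Welling, O.~G\"unl\"u, and A.~Yener, ``Secure integrated sensing and communication: Information theory offers insights,'' arXiv:2605.08106, 2026.
\bibitem{BHLP} F.~G. S.~L. Brand\~ao, A.~W. Harrow, J.~R. Lee, and Y.~Peres, ``Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~8, pp.~5037--5054, 2020.
\bibitem{BBT} D.~Blackwell, L.~Breiman, and A.~J. Thomasian, ``The capacities of certain channel classes under random coding,'' \emph{Ann. Math. Stat.}, vol.~31, no.~3, pp.~558--567, 1960.
\bibitem{DJLS} B.~K. Dey, S.~Jaggi, M.~Langberg, and A.~D. Sarwate, ``The benefit of a 1-bit jump-start, and the necessity of stochastic encoding, in jamming channels,'' arXiv:1602.02384, 2016.
\bibitem{NO} A.~Neyman and D.~Okada, ``Repeated games with bounded entropy,'' \emph{Games Econ. Behav.}, vol.~30, no.~2, pp.~228--247, 2000.
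\bibitem{GV} O.~Gossner and N.~Vieille, ``How to play with a biased coin?'' \emph{Games Econ. Behav.}, vol.~41, no.~2, pp.~206--226, 2002.
\bibitem{GHN} O.~Gossner, P.~Hern\'andez, and A.~Neyman, ``Optimal use of communication resources,'' \emph{Econometrica}, vol.~74, no.~6, pp.~1603--1636, 2006.
\bibitem{CuffZhao} P.~Cuff and L.~Zhao, ``Coordination using implicit communication,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2011.
\bibitem{HouKramer} J.~Hou and G.~Kramer, ``Effective secrecy: Reliability, confusion and stealth,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2014.
\bibitem{SchielerCuff} C.~Schieler and P.~Cuff, ``Rate-distortion theory for secrecy systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~12, pp.~7584--7605, 2014.
\bibitem{CN} I.~Csisz\'ar and P.~Narayan, ``The capacity of the arbitrarily varying channel revisited: Positivity, constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~2, pp.~181--193, 1988.
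\bibitem{Hoeffding} W.~Hoeffding, ``Asymptotically optimal tests for multinomial distributions,'' \emph{Ann. Math. Stat.}, vol.~36, no.~2, pp.~369--401, 1965.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge Univ. Press, 2011.
\bibitem{EGK} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\end{thebibliography}
\end{document}
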